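# The Information Gain of a Quantum Measurement Does Not Bound the Cost of Simulating It Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berta, Renes and Wilde showed that, given shared randomness, a quantum measurement can be simulated on arbitrary inputs with vanishing error at a communication rate equal to its information gain. For classical channels, the error can be removed without raising the expected rate. We show that for measurements its removal can raise the rate exponentially. For every $\varepsilon\in(0,1]$ and all large $d$, there is a measurement on $\mathbb C^d$ with information gain $O(\varepsilon^{-1}\log\log d)$ whose exact simulation takes at least $(2-\varepsilon)\log d$ bits per copy. This holds with unlimited shared randomness, variable-length messages and arbitrarily long blocks, while rate $2\log d$ suffices for every measurement. For fixed-length messages, the separation holds on an open set of measurements. For variable-length messages, we determine the exact rate of every measurement with an invertible effect. It equals the Belavkin–Staszewski information, so this rate is discontinuous at our examples.

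## I. Introduction

A quantum measurement usually produces more data than it extracts from the measured system. Part of the record is noise, which could have been generated without touching the system. Measurement compression, developed by Massar, Popescu and Winter [1–3], separates the two parts. Alice holds the system and Bob is to obtain the outcome. They share random bits, and only the bits that Alice sends are counted.

For many copies of a known state $\rho$, Winter [3] found the optimal rate to be the mutual information $I(X:R)$ between the outcome and a system purifying $\rho$. Berta, Renes and Wilde [4] dropped all assumptions on the input. They obtained the rate
$$I(\mathcal M)=\max_\rho I(X:R),\tag{1}$$
and identified it as the information gain of the measurement $\mathcal M$. Both theorems tolerate an error that vanishes with the block length, which leaves a question:

> *Does the information gain also control the cost of reproducing a measurement without error?*

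Winter begins [3] with the exact problem. He defines the minimum data rate for exact reconstruction and evaluates it for one copy of a qubit measurement. He leaves open its general computation and its behavior on many copies. For classical channels, that is, for commuting effects, exact simulation is well understood:

- With variable-length messages, the rate is $I(\mathcal M)$ [5]. Even a single copy needs only a logarithmic overhead [6, 7].
- With fixed-length messages, the rate is the max-information $I_{\max}(\mathcal M)$ [8].

If non-signalling correlations are free, $I_{\max}(\mathcal M)$ remains the exact fixed-length rate for every measurement [9]. Much less is known with shared randomness. Later work on measurement compression [10, 11] allows an error. Exact simulation of one copy by measurements with few outcomes is studied in [12, 13], and with postselection in [14]. Message bounds drawn from input–output statistics [15] also apply to a sender who knows the state, so they cannot exceed $\log d$ in dimension $d$ [16].

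The largest asymptotic departure from the classical formulas that we can extract from earlier work is a factor of two. A measurement with $d^2$ linearly independent rank-one effects of equal trace is extreme [17], and so are its tensor powers. It therefore has exact cost $2\log d$, whereas $I=I_{\max}=\log d$.

The maximum in (1) is what makes the question hard. For a fixed input a large gap is trivial: measure a basis on a full-rank state close to the uniform superposition. That measurement, however, has $I(\mathcal M)=\log d$. We construct measurements that gain very little information on every input and are still nearly as costly to simulate as any measurement can be.

## II. Summary of Results

Let $C_0(\mathcal M)$ and $\overline C_0(\mathcal M)$ be the optimal rates of exact simulation with free shared randomness, for fixed-length and variable-length messages respectively. Always $\overline C_0\le C_0\le 2\log d$. Our main result, Theorem 4, gives for each $\varepsilon\in(0,1]$ and all large $d$ a measurement with
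$$I(\mathcal M)\le I_{\max}(\mathcal M)<\frac8\varepsilon\log\log d,\qquad \overline C_0(\mathcal M)>(2-\varepsilon)\log d .$$
Both classical formulas thus fail exponentially, and the constant 2 is optimal. There are also measurements with one bit of information gain and unbounded exact cost. With at most three bits, the cost can be $\Omega(\log d/\log\log d)$ for infinitely many $d$.

The two rates respond differently to perturbations. The lower bound on $C_0$ holds throughout a neighborhood of our examples (Theorem 5). In contrast, a single invertible effect makes $\overline C_0$ equal to a single-letter quantity that is at most $I_{\max}$ (Theorem 6).

The lower bounds come from measurements whose outcome, on a suitable input, is independent of the shared randomness in every exact simulation. We obtain them from families of subspaces that are both large and numerous, which we build from bosonic modes by polynomial interpolation.

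Section III fixes notation. Section IV develops the construction, and Section V proves the three theorems. Section VI gives further examples and consequences, and Section VII lists open questions.

## III. Preliminaries

**Measurements.** Hilbert spaces are finite dimensional and logarithms are binary. A measurement $\mathcal M$ on $\mathbb C^d$ has effects $M_1,\dots,M_m\ge0$ that sum to $\mathbb 1$. We identify it with its quantum-to-classical channel. For a string $x$, symbols such as $M_x$ denote tensor products. On a purification of $\rho$, outcome $x$ leaves the reference in the subnormalized state $\sqrt\rho M_x\sqrt\rho$, up to a transpose.

**Information Measures.** With $p_x=\operatorname{tr}[\rho M_x]$, define
$$I_{\max}(\mathcal M)=\log\sum_x\|M_x\|_\infty,\qquad \widehat I(\mathcal M)=\max_\rho\Big(H(p)+\sum_x\operatorname{tr}[\rho M_x\log M_x]\Big).\tag{2}$$
Both are continuous in $\mathcal M$. The second is (1) with the Belavkin–Staszewski relative entropy [18] in place of the usual one. Such quantities also arise in channel simulation under maximal distance measures [19]. We have
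$$I(\mathcal M)\le\widehat I(\mathcal M)\le I_{\max}(\mathcal M).\tag{3}$$
The first inequality holds because the Belavkin–Staszewski relative entropy dominates the usual one [20]. The second follows from $M_x\log M_x\le M_x\log\|M_x\|_\infty$ and concavity of the logarithm.

**Simulation Protocols.** Alice and Bob share an arbitrary random variable $S$, independent of the input. Given $S=s$, Alice performs a measurement whose outcomes form a prefix-free set of bit strings, and sends her outcome. Bob outputs a function $X$ of $s$ and the message. His private randomness can be included in $S$, so this covers both the feedback and non-feedback protocols of [4].

Let $N^s_x$ be the effect of output $x$ given $s$. The protocol has *error* $\delta$ if the measurement $(\mathbb E N^S_x)_x$ is within $\delta$ of $\mathcal M$ in diamond norm. In that case, for every state $\rho$,
$$\sum_x\big\|\sqrt\rho\,(\mathbb E N_x^S-M_x)\sqrt\rho\big\|_1\le\delta.\tag{4}$$
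The protocol is *exact* if $\delta=0$. On every input, Kraft's inequality bounds the message length $\ell$ by
$$\mathbb E\,\ell\ge H(X|S).\tag{5}$$

**Exact Rates.** Over exact protocols for $\mathcal M^{\otimes n}$, let $\bar c_n$ be the infimum of the expected length on the worst input. Let $c_n$ be the least length when all messages are equally long. Both sequences are subadditive, and we set
$$\overline C_0(\mathcal M)=\lim_n \bar c_n/n,\qquad C_0(\mathcal M)=\lim_n c_n/n.$$
Every measurement is a mixture of extreme ones, whose nonzero effects are linearly independent [17]. Thus $d^{2n}$ messages suffice for $\mathcal M^{\otimes n}$, and $\overline C_0\le C_0\le2\log d$.

## IV. Separated Subspaces and Rigid Measurements

We first isolate a property that makes shared randomness useless.

**Definition (Separated Subspaces).** Nonzero subspaces $V_1,\dots,V_m$ with projectors $P_1,\dots,P_m$ are *separated* if there are Hermitian operators $Y_1,\dots,Y_m$, called *witnesses*, such that
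$$P_zY_xP_z=\delta_{xz}P_z\quad\text{for all }x,z.\tag{6}$$

This is an error-detection condition of Knill–Laflamme type [21], imposed on all the subspaces at once. The witnesses need not be positive, so separated subspaces can be hard to distinguish.

**Definition (Rigid Measurement).** A measurement is *$\mu$-rigid* if there are a state $\rho$ and separated subspaces $V_x$ such that each $\sigma_x=\sqrt\rho M_x\sqrt\rho$ is supported on $V_x$ and has trace at most $\mu$.

Since $\rho=\sum_z\sigma_z$, condition (6) gives
$$\operatorname{tr}[Y_x\rho]=\operatorname{tr}\sigma_x\le\mu.\tag{7}$$

**Lemma 1.** *Let $\mathcal M$ be $\mu$-rigid, with witnesses of operator norm at most $y$. On the input $\rho^{\otimes n}$, every protocol for $\mathcal M^{\otimes n}$ with error $\delta$ satisfies*
$$\mathbb E\,\ell\ge-\log\big(\mu^n+3y^n\sqrt\delta\big).$$
*In particular, $\overline C_0(\mathcal M)\ge\log(1/\mu)$.*

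*Proof.* The idea is that an exact simulation must respect the supports $V_x$ for almost every $s$. The witnesses then determine the outcome distribution, whatever $s$ is.

Tensor products of witnesses show that $\mathcal M^{\otimes n}$ is $\mu^n$-rigid with norm bound $y^n$. So we may take $n=1$. Fix $s$, and put
$$\tau_z=\sqrt\rho N^s_z\sqrt\rho,\qquad Q_z=\mathbb 1-P_z,\qquad \xi_s=\sum_z\operatorname{tr}[Q_z\tau_z]\le1.$$
Write $\tau_z-P_z\tau_zP_z=Q_z\tau_z+P_z\tau_zQ_z$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_z\|\tau_z-P_z\tau_zP_z\|_1\le2\sum_z\sqrt{\operatorname{tr}\tau_z\,\operatorname{tr}[Q_z\tau_z]}\le2\sqrt{\xi_s}.$$
As $\sum_z\tau_z=\rho$, equations (6) and (7) imply, for every $x$,
$$\mu\ge\sum_z\operatorname{tr}[Y_x\tau_z]\ge\operatorname{tr}[P_x\tau_x]-2y\sqrt{\xi_s}\ge\operatorname{tr}\tau_x-\xi_s-2y\sqrt{\xi_s}.$$
Since $y\ge1$, each outcome has probability at most $\mu+3y\sqrt{\xi_s}$ given $s$. Moreover $\operatorname{tr}[Q_z\sigma_z]=0$, so (4) gives $\mathbb E\,\xi_S\le\delta$. By (5) and Jensen's inequality,
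$$\mathbb E\,\ell\ge-\mathbb E\log\big(\mu+3y\sqrt{\xi_S}\big)\ge-\log\big(\mu+3y\sqrt\delta\big).\qquad\square$$

Next we show that large separated subspaces yield a rigid measurement with small information gain on all inputs. This is a balancing step, similar in purpose to Forster's radial isotropic position [22].

**Lemma 2.** *Suppose $\mathbb C^{d_0}$ contains $m$ separated subspaces, each of dimension at least $d_0/\lambda$. Then for every $d\ge d_0$ there is a $(\lambda/m)$-rigid measurement on $\mathbb C^d$ with $I_{\max}(\mathcal M)\le\log\lambda$.*

*Proof.* We look for operators $\sigma_x\ge0$, supported on $V_x$, such that
$$\rho=\sum_x\sigma_x\ \text{ is a state},\qquad\sigma_x\le\frac\lambda m\,\rho.\tag{8}$$

For positive definite $\omega$, let $\Pi_x(\omega)$ project onto $\omega^{-1/2}V_x$, and set $E_x(\omega)=\omega^{1/2}\Pi_x(\omega)\omega^{1/2}$. This operator depends continuously on $\omega$ and is supported on $V_x$. It satisfies
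$$0\le E_x(\omega)\le\omega,\qquad\operatorname{tr}[\omega^{-1}E_x(\omega)]=\dim V_x.$$
For $\kappa>0$, put $F(\omega)=\sum_xE_x(\omega)+\kappa\mathbb 1$. The continuous map $\omega\mapsto F(\omega)/\operatorname{tr}F(\omega)$ preserves the nonempty compact convex set of states with $\omega\ge\kappa\mathbb 1/(m+\kappa d_0)$. By Brouwer's theorem, some such state satisfies $F(\omega)=c\,\omega$ with $c>0$.

Multiplying by $\omega^{-1}$ and taking the trace gives $cd_0\ge\sum_x\dim V_x$, so $c\ge m/\lambda$. The operators $E_x(\omega)/c$ are therefore at most $(\lambda/m)\omega$, and they sum to $\omega-(\kappa/c)\mathbb 1$. A convergent subsequence as $\kappa\to0$ yields (8).

Embed $\mathbb C^{d_0}$ in $\mathbb C^d$ and extend the witnesses by zero. Let $\rho^0$ project onto the support of $\rho$. With inverses taken on that support, define
$$M_x=\rho^{-1/2}\sigma_x\rho^{-1/2}+\frac1m(\mathbb 1-\rho^0).$$
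These effects sum to $\mathbb 1$ and satisfy $\sqrt\rho M_x\sqrt\rho=\sigma_x$. By (8) and $\lambda\ge1$, both $\|M_x\|_\infty$ and $\operatorname{tr}\sigma_x$ are at most $\lambda/m$. $\square$

Witnesses are linearly independent, so $m\le d_0^2$. The next lemma comes close to this limit with subspaces of nearly full dimension on the logarithmic scale.

**Lemma 3.** *For integers $k\ge2$ and $t\ge1$, the hypothesis of Lemma 2 holds with*
$$m=\binom{k+t}{k}^2,\qquad\lambda=6(t+1)^2,\qquad d_0\le2\big(e(t+1)\big)^{k+1}.$$

*Proof.* An operator that acts on $t$ bosons has only one way to move $t$ bosons from one mode to another, and in doing so it cannot affect the remaining bosons. Those spectators will make the subspaces large. The choice of the two modes will make them numerous.

*Transition amplitudes.* Let $\mathcal F$ be the space of $D=kt$ bosons in $k+2$ modes, with annihilation operators $a=(a_0,\dots,a_{k+1})$. For a real unit vector $\alpha$, write $a(\alpha)=\sum_i\alpha_ia_i$. Given orthonormal $\alpha,\beta\in\mathbb R^{k+2}$, let $\mathcal G$ be the space of $D-t$ bosons in which modes $\alpha$ and $\beta$ are empty. The maps
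$$J=\frac{a^\dagger(\alpha)^t}{\sqrt{t!}},\qquad J'=\frac{a^\dagger(\beta)^t}{\sqrt{t!}}$$
are isometries from $\mathcal G$ to $\mathcal F$. For real homogeneous polynomials $f,g$ of degree $t$, we claim that
$$J'^\dagger\,g(a^\dagger)f(a)\,J=t!\,f(\alpha)\,g(\beta)\,\mathbb 1_{\mathcal G}.\tag{9}$$

To see this, take $\phi,\psi\in\mathcal G$ and consider $\langle g(a)J'\psi\,|\,f(a)J\phi\rangle$. Expand both polynomials in a real orthonormal basis of modes that contains $\alpha$ and $\beta$. Mode $\alpha$ is empty in the left vector and holds $t$ bosons in $J\phi$. The only monomial of $f(a)$ that contributes is therefore $f(\alpha)a(\alpha)^t$, which maps $J\phi$ to $\sqrt{t!}\,f(\alpha)\phi$. Mode $\beta$ is empty in $\phi$, so the only contributing monomial of $g(a)$ is $g(\beta)a(\beta)^t$. It maps $J'\psi$ to $\sqrt{t!}\,g(\beta)\psi$, and (9) follows.

*Interpolation.* Let $\Lambda=\{u\in\mathbb Z_{\ge0}^k:\sum_iu_i\le t\}$, a set of size $\binom{k+t}k$. For $u\in\Lambda$, define the polynomial
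$$L_u(w_1,\dots,w_k)=\binom{t-\sum_iw_i}{t-\sum_iu_i}\prod_{i=1}^k\binom{w_i}{u_i}.$$
It has degree $t$, and $L_u(u)=1$. If $w\in\Lambda$ differs from $u$, then either some $w_i<u_i$ or $\sum_i w_i>\sum_i u_i$. In both cases $L_u(w)=0$.

Homogenize with respect to the first and the last of the $k+2$ coordinates:
$$f_u=w_0^t\,L_u\Big(\frac{w_1}{w_0},\dots,\frac{w_k}{w_0}\Big),\qquad g_v=w_{k+1}^t\,L_v\Big(\frac{w_1}{w_{k+1}},\dots,\frac{w_k}{w_{k+1}}\Big).$$
For $x=(u,v)\in\Lambda^2$, let $\alpha_x$ and $\beta_x$ be the normalizations of the orthogonal vectors
$$(1,\,u,\,0)\qquad\text{and}\qquad(-u\cdot v,\,v,\,1).$$
Write $\mathcal G_x,J_x,J'_x$ for the corresponding space and isometries. For $z\in\Lambda^2$, the product $f_u(\alpha_z)g_v(\beta_z)$ is nonzero exactly when $z=x$. By (9), the operator
$$B_x=\frac{g_v(a^\dagger)f_u(a)}{t!\,f_u(\alpha_x)g_v(\beta_x)}$$
on $\mathcal F$ satisfies $J_z'^\dagger B_xJ_z=\delta_{xz}\mathbb 1$.

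*The subspaces.* In $\mathcal F\oplus\mathcal F$, set
$$V_z=\{(J_z\phi,\,J'_z\phi):\phi\in\mathcal G_z\},\qquad Y_x=\begin{pmatrix}0&B_x^\dagger\\B_x&0\end{pmatrix}.$$
For $\chi=(J_z\phi,J_z'\phi)$ we get $\langle\chi|Y_x|\chi\rangle=2\delta_{xz}\|\phi\|^2=\delta_{xz}\|\chi\|^2$, which is (6).

*Dimensions.* We have
$$d_0=2\binom{D+k+1}{k+1},\qquad\dim V_z=\binom{D-t+k-1}{k-1}.$$
The bound on $d_0$ follows from $\binom NK\le(eN/K)^K$. Finally,
$$\frac{d_0}{\dim V_z}=2\,\frac{(D+k+1)(D+k)}{(k+1)k}\prod_{i=1}^{k-1}\frac{D+i}{D-t+i}\le2(t+1)^2\Big(\frac k{k-1}\Big)^{k-1}\le6(t+1)^2.\qquad\square$$

## V. Exact Measurement Compression

### A. An Exponential Separation

**Theorem 4.** *For every $\varepsilon\in(0,1]$ and all sufficiently large $d$, there is a $\mu$-rigid measurement $\mathcal M$ on $\mathbb C^d$ with*
$$I(\mathcal M)\le I_{\max}(\mathcal M)<\frac8\varepsilon\log\log d$$
*and*
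$$C_0(\mathcal M)\ge\overline C_0(\mathcal M)\ge\log\frac1\mu>(2-\varepsilon)\log d.$$

*Proof.* Set $\gamma=\lceil3/\varepsilon\rceil\le4/\varepsilon$. Let $k$ be the largest integer with $2(e(k^\gamma+1))^{k+1}\le d$, so that
$$\log d=(1+o(1))\,\gamma k\log k.$$
Apply Lemma 3 with $t=k^\gamma$, followed by Lemma 2. For large $d$,
$$I_{\max}(\mathcal M)\le\log\lambda\le2\gamma\log k+5<2\gamma\log\log d.$$
Since $\mu=\lambda/m$ and $m\ge(t/k)^{2k}$,
$$\log\frac1\mu\ge2(\gamma-1)k\log k-2\gamma\log k-5=\Big(2-\frac2\gamma-o(1)\Big)\log d.$$
As $2/\gamma<\varepsilon$, the theorem follows from Lemma 1 and (3). $\square$

### B. Fixed-Length Simulation

Lemma 1 relies on supports, and an arbitrarily small perturbation can make all effects invertible. The fixed-length bound nevertheless survives.

**Theorem 5.** *Let $\mathcal M$ be $\mu$-rigid and let $R<\log(1/\mu)$. Every measurement $\mathcal M'$ with the same input space and outcome set that is sufficiently close to $\mathcal M$ has $C_0(\mathcal M')>R$. In particular, for $\varepsilon$ and $d$ as in Theorem 4, the bounds $I_{\max}<(8/\varepsilon)\log\log d$ and $C_0>(2-\varepsilon)\log d$ hold on a nonempty open set of measurements.*

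*Proof.* We show that, for some $s$, a small Hamming neighborhood of Bob's possible outputs has about $\mu^{-n}$ elements or more.

Adding $\mathbb 1-\sum_xY_x$ to $Y_1$ preserves (6), so assume $\sum_xY_x=\mathbb 1$. Put $\sigma'_z=\sqrt\rho M'_z\sqrt\rho$ and
$$\Delta_0=\sum_z\big\|\sqrt{\sigma_z'}\,Y_z\sqrt{\sigma_z'}\big\|_1,\qquad\Delta_1=\sum_{x\ne z}\big\|\sqrt{\sigma_z'}\,Y_x\sqrt{\sigma_z'}\big\|_1.$$
By (6) and continuity, $\Delta_0\to1$ and $\Delta_1\to0$ as $\mathcal M'\to\mathcal M$. With $h$ the binary entropy, choose $\nu\in(0,1/2)$ such that
$$\log(1/\mu)-h(\nu)-\nu\log m>R.$$
Then take $\mathcal M'$ close enough to $\mathcal M$ that $\Delta_0+2\Delta_1<2^\nu$.

Consider an exact protocol for $\mathcal M'^{\otimes n}$ with $K$ messages. From now on, $x$ and $z$ are strings of length $n$. Let $\tau_z^s=\sqrt{\rho^{\otimes n}}N_z^s\sqrt{\rho^{\otimes n}}$. For each $s$, these operators sum to $\rho^{\otimes n}$ and at most $K$ are nonzero. At most $K2^{n(h(\nu)+\nu\log m)}$ strings $x$ lie within Hamming distance $\nu n$ of a string $z$ with $\tau^s_z\neq0$.

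Split the sum $1=\sum_x\operatorname{tr}[Y_x\rho^{\otimes n}]$ into these strings and the rest. By (7),
$$1\le K2^{n(h(\nu)+\nu\log m)}\mu^n+\sum_{\operatorname{dist}(x,z)>\nu n}\big|\operatorname{tr}[Y_x\tau^s_z]\big|.\tag{10}$$

To average a term of the last sum, let $Z=\mathbb E\big[\operatorname{sign}(\operatorname{tr}[Y_x\tau_z^S])\,\tau_z^S\big]$. Exactness gives $\mathbb E\,\tau^S_z=\sigma'_z$, so $-\sigma_z'\le Z\le\sigma'_z$. Hence $Z=\sqrt{\sigma'_z}\,\Theta\sqrt{\sigma'_z}$ for a contraction $\Theta$, and
$$\mathbb E\big|\operatorname{tr}[Y_x\tau^S_z]\big|=\operatorname{tr}[Y_xZ]\le\big\|\sqrt{\sigma_z'}\,Y_x\sqrt{\sigma_z'}\big\|_1.$$
This norm factorizes over the $n$ positions. The expectation of the last sum in (10) is therefore at most
$$\sum_{j>\nu n}\binom nj\Delta_1^j\Delta_0^{n-j}\le2^{-\nu n}(\Delta_0+2\Delta_1)^n,$$
which tends to zero. So for large $n$ the first term in (10) is at least $1/2$, and
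$$C_0(\mathcal M')\ge\log(1/\mu)-h(\nu)-\nu\log m>R.$$
The last assertion of the theorem follows because $I_{\max}$ is continuous. $\square$

### C. Variable-Length Simulation

**Theorem 6.** *If at least one effect of $\mathcal M$ is invertible, then $\overline C_0(\mathcal M)=\widehat I(\mathcal M)$.*

Take the measurement of Theorem 4 and replace its outcome by a constant with a small positive probability. This does not increase $I_{\max}$. So $\overline C_0$ falls from above $(2-\varepsilon)\log d$ to below $(8/\varepsilon)\log\log d$, while $C_0$ stays above $(2-\varepsilon)\log d$ by Theorem 5.

Theorem 6 follows from the next two propositions.

**Proposition 7 (Converse).** *Every measurement satisfies $\overline C_0(\mathcal M)\ge\widehat I(\mathcal M)$.*

*Proof.* Run an exact protocol on $\rho^{\otimes n}$, where $\rho$ is invertible. Let $p^s_x=\operatorname{tr}[\rho^{\otimes n}N_x^s]$ and $p_x=\mathbb E\,p_x^S$. Terms of probability zero have zero effect and are omitted.

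Under the law of $S$ reweighted by $p_x^S/p_x$, the operator $N_x^S/p_x^S$ has mean $M_x/p_x$. Operator convexity of $u\log u$, together with $0\le N^s_x\le\mathbb 1$, gives
$$M_x\log\frac{M_x}{p_x}\le\mathbb E\Big[N^S_x\log\frac{N_x^S}{p_x^S}\Big]\le-\mathbb E\big[N_x^S\log p_x^S\big].$$
Take the trace against $\rho^{\otimes n}$ and sum over the strings $x$. The left side becomes $n$ times the expression maximized in (2), and the right side becomes $H(X|S)$. Now apply (5) and optimize over $\rho$, using continuity. $\square$

**Proposition 8 (Achievability).** *If $M_1$ is invertible, then $\overline C_0(\mathcal M)\le\widehat I(\mathcal M)$.*

*Proof.* We use random lists as in [3] to build a block routine that either works exactly or announces failure. The failures are then hidden in the noise of $\mathcal M$. Turning announced failures into noise is familiar from simulation with postselection [14]. Here we must also make the failures of whole blocks look like independent noise on single positions.

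Fix $R>\widehat I(\mathcal M)$. For small $\eta>0$, the operators
$$A_x=\frac{M_x-\eta\,\delta_{x1}\mathbb 1}{1-\eta}$$
form a measurement $\mathcal A$ with $\widehat I(\mathcal A)<R$. Performing $\mathcal M^{\otimes n}$ is the same as performing $\mathcal A^{\otimes n}$ and overwriting a uniformly random set of $w$ outcomes by 1, where $w\sim\operatorname{Bin}(n,\eta)$.

*Truncation.* Choose $R'$ with $\widehat I(\mathcal A)<R'<R$. We have $H(p)=\inf_q\sum_xp_x\log(1/q_x)$ over strictly positive distributions $q$. The resulting expression in (2) is linear in $\rho$ and convex in $q$. The minimax theorem thus provides a $q$ for which
$$L=\sum_xA_x\log(A_x/q_x)<R'\mathbb 1.$$
For a string $x$ of length $b$, write $A_x=A'_x+A''_x$, where $A_x'$ is the spectral part with eigenvalues at most $2^{bR'}q_x$. For $r>0$,
$$W:=\sum_xA''_x\le2^{-rbR'}\Big(\sum_{i=1}^mq_i^{-r}A_i^{1+r}\Big)^{\otimes b}.$$
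The operator in parentheses is $\mathbb 1+r(\ln2)L+O(r^2)$. Its norm is below $2^{rR'}$ for small $r$, so $\|W\|_\infty\to0$ as $b\to\infty$.

*The block routine.* Put $T_x=A'_x/q_x$, $K=\lceil2^{bR}\rceil$ and $\kappa=\eta/8$. Alice and Bob share independent strings $x_1,\dots,x_K$ drawn from $q^{\otimes b}$. Call this list *good* if
$$\frac1K\sum_j(T_{x_j}+W)\le(1+2\kappa)\mathbb 1.$$
Each operator $T_{x_j}+W$ has mean $\mathbb 1$ and norm at most $2^{bR'}+1$. For large $b$, the term $j=1$ contributes at most $\kappa\mathbb 1$. Applying Lemma 9 to the other terms shows that $\pi(x)=\Pr[\text{good}\mid x_1=x]$ tends to 1, uniformly in $x$.

Set $c=\min_x\pi(x)/(1+2\kappa)$. For large $b$ we have $1-c<\eta/2$. Alice's measurement has three kinds of outcome:

- A *short message* $j$ has effect $c\,T_{x_j}/(K\pi(x_j))$ if the list is good, and zero otherwise. Bob records $x_j$.
- A *long message* $x$ has effect $cA_x''$. Bob records $x$.
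- *Failure* has the remaining effect, which is positive semidefinite by the choice of $c$.

Averaged over the list, the effect of recording $x$ is $cA_x'+cA_x''=cA_x$. The averaged effect of failure is thus $(1-c)\mathbb 1$. Long messages have probability at most $\|W\|_\infty$, so the expected length is at most $bR+o(b)$, uniformly over inputs.

*The protocol.* Let $b$ divide $n$. The parties share $w\sim\operatorname{Bin}(n,\eta)$ and an independent, uniformly random ordering of the $n$ positions. They process consecutive blocks of $b$ positions in this order.

Let $f$ be the number of positions in the blocks that have failed so far. If $f+b\le w$, they run the routine with a fresh list. Otherwise, Alice performs $\mathcal A^{\otimes b}$ and sends the whole outcome. At the end $f\le w$. Bob writes 1 at the failed positions and at the first $w-f$ other positions in the ordering. Elsewhere he outputs what he has recorded.

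*Exactness.* Fix $w$ and the ordering, and average over the independent lists. Consider a failure pattern together with recorded outcomes $x_i$. Its effect is a scalar times a tensor product, with $\mathbb 1$ at failed positions and $A_{x_i}$ elsewhere. The scalar depends only on $w$ and the pattern. The overwritten set is therefore the image, under the random ordering, of a set of size $w$ that is independent of the ordering. So it is uniformly distributed, and the protocol implements $\mathcal M^{\otimes n}$ exactly.

*Cost.* Each use of the routine fails with probability $1-c<\eta/2$, whatever the input and the past. By the law of large numbers, the probability that $f+b>w$ ever occurs tends to zero as $n\to\infty$, uniformly over inputs. The expected length is thus at most $(n/b)(bR+o(b))+o(n)$. Let $n\to\infty$, then $b\to\infty$, and finally $R\downarrow\widehat I(\mathcal M)$. $\square$

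## VI. Extensions and Applications

*One Bit of Information Gain.* On $q\ge1$ qubits there are $2q+1$ anticommuting Hermitian unitaries $\gamma_i$. Let $m=2q+2$, and let $v_1,\dots,v_m\in\mathbb R^{m-1}$ be the unit vectors pointing to the vertices of a regular simplex. Put
$$\Gamma_x=\sum_i(v_x)_i\gamma_i,\qquad M_x=\frac{\mathbb 1+\Gamma_x}{m}.$$
The $+1$ eigenspaces of the $\Gamma_x$ are known as Radon–Hurwitz Grassmannian codes [23]. Anticommutation gives $P_z\Gamma_xP_z=(v_x\cdot v_z)P_z$, and $v_x\cdot v_z=-1/(m-1)$ for $x\ne z$. Hence $Y_x=(\mathbb 1+(m-1)\Gamma_x)/m$ are witnesses of norm 1.

The maximally mixed state shows that $\mathcal M$ is $(1/m)$-rigid and that $I(\mathcal M)\ge1$. Therefore
$$I(\mathcal M)=I_{\max}(\mathcal M)=1,\qquad\overline C_0(\mathcal M)=C_0(\mathcal M)=\log m.$$
This measurement gains one bit, yet no exact protocol has a lower rate than sending the whole outcome.

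*Bounded Information Gain in Smaller Dimension.* The preceding example costs only about $\log\log d$ bits. Ruzsa–Szemerédi graphs do much better. Suppose a graph on $d$ vertices has $m$ edge-disjoint induced matchings, each with at least $d/8$ edges. Let $V_x$ be spanned by the vectors $|i\rangle+|j\rangle$ for the edges $ij$ of matching $x$. Let $Y_x$ be the adjacency matrix of that matching.

Then $Y_x$ is the identity on $V_x$. For $z\ne x$, no edge of matching $x$ joins two vertices covered by matching $z$, so (6) holds. Lemmas 1, 2 and 10 now give, for infinitely many $d$, measurements on $\mathbb C^d$ with
$$I(\mathcal M)\le I_{\max}(\mathcal M)\le3,\qquad\overline C_0(\mathcal M)=\Omega\Big(\frac{\log d}{\log\log d}\Big).$$

*Small Nonzero Error.* By Lemma 1, a $\mu$-rigid measurement needs $n\log(1/\mu)-2$ bits whenever the error is at most $(\mu/y)^{2n}$. Theorem 4 therefore also applies to errors that decay with a sufficiently large exponent, depending on the measurement.

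*Fixed IID Source.* The proof of Lemma 1 uses only the purified input $\rho^{\otimes n}$, so it applies in Winter's setting. At zero error it shows that the outcome distribution does not depend on $s$. For a rigid measurement and its state $\rho$, Winter's exact data rate $\min H(X|S)$ is thus additive over copies and equals the full outcome entropy.

*Non-Signalling Assistance.* For classical channels, shared randomness and non-signalling correlations give the same exact fixed-length rate [8]. For measurements, the non-signalling rate is $I_{\max}$ [9]. By Theorem 5, shared randomness is exponentially worse on an open set of measurements.

## VII. Conclusion

The error in the universal measurement compression theorem cannot be removed. Once it is forbidden, a measurement that gains $O(\log\log d)$ bits can require almost the $2\log d$ bits that suffice for all measurements. For variable-length messages, an exact theorem does hold when some effect is invertible, with $\widehat I$ in place of $I$.

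We have not determined whether the $\log\log d$ in Theorem 4 can be replaced by a constant while the cost stays at $(2-\varepsilon)\log d$. We also have no general formula for $C_0$, or for $\overline C_0$ when every effect is singular.

## Appendix: Results from the Literature

**Lemma 9** (Operator Chernoff bound [24]; in this form, [25, Theorem 1.1]). *Let $Z_1,\dots,Z_K$ be independent random operators on $\mathbb C^N$ with $0\le Z_j\le\beta\mathbb 1$ and $\mathbb EZ_j=\mathbb 1$. For $0<\kappa\le1$,*
$$\Pr\Big[\frac1K\sum_jZ_j\not\le(1+\kappa)\mathbb 1\Big]\le Ne^{-K\kappa^2/(3\beta)}.$$

**Lemma 10** (Fischer et al. [26]). *There is a constant $c>0$ such that, for infinitely many $d$, some graph on $d$ vertices has at least $d^{c/\log\log d}$ edge-disjoint induced matchings, each with at least $d/8$ edges.*
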